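# Approximate Equilibria of Layered Graph Security Games Are $\mathsf{P}^{\mathsf{NP}}$-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In a layered graph security game with binary utilities, two players each choose a path, and the attacker is paid only if it is never interdicted. Černý, Ling, Kroer and Iyengar proved that finding an exact equilibrium is NP-hard. We strengthen both the complexity class and the accuracy. For every fixed $\epsilon\in(0,1/2)$, distinguishing value at most $\epsilon$ from value at least $1-\epsilon$ is $\mathsf{P}^{\mathsf{NP}}$-hard under many-one reductions. Finding strategies with equilibrium gap below $1-2\epsilon$ is $\mathsf{FP}^{\mathsf{NP}}$-hard under single-call reductions. Both results hold when all targets have value one and interdiction means sharing an edge. A known algorithm matches them up to zero-error randomization. If, moreover, opposing paths share at most two edges, finding an equilibrium is $\mathsf{FP}^{\mathsf{NP}}$-complete, exactly or to a small constant accuracy. We also refute the conjecture of Černý et al. on Markovian equilibria.

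## 1 Introduction

Security games describe how a defender should randomize against an attacker who anticipates its plan. When both sides move through a network, each has exponentially many routes. The *Layered Graph Security Games* (LGSGs) of Černý et al. [2024] represent these routes as paths in layered graphs. Those authors solve the games in polynomial time under linear utilities and prove NP-hardness under binary utilities. They then compute approximate equilibria by repeatedly calling an integer programming solver.

Their hardness proof concerns exact equilibria, uses a specially designed interdiction function, and gives the attacker only polynomially many paths. It leaves open how hard a rough approximation is, and whether a second large strategy space takes the problem beyond NP.

This paper makes four contributions. (i) We prove $\mathsf{P}^{\mathsf{NP}}$-hardness at every nontrivial constant accuracy, even with unit target values and interdiction on shared edges (Section 4). This matches a known upper bound up to zero-error randomization. (ii) In the same model, we show that allowing two shared edges rather than one takes equilibrium computation from polynomial time to $\mathsf{FP}^{\mathsf{NP}}$-completeness (Section 4.2). (iii) Under quasi-polynomial reductions, we push the error parameter to almost $1/\log n$, and show that it cannot be $o(1/\log n)$ unless coNP has quasi-polynomial proofs (Section 4.3). (iv) We disprove Conjecture 1 of Černý et al. with a five-layer game (Section 4.4).

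## 2 Related Work

Our results connect security games to the complexity of succinct games and to probabilistically checkable proofs.

**Security and interdiction games.** The closest result is Proposition 1 of Černý et al. [2024], which adapts a 3-SAT reduction of Zhang et al. [2017]. Starting that reduction from a gap version of 3-SAT gives NP-hardness at some small constant accuracy. The question it encodes, whether the value is zero, is itself in NP for those instances. Recent work proves NP-hardness of best responses in related models [Lin et al., 2026; Samanta et al., 2026]. Xu [2016] relates equilibria to best responses in games with bilinear payoffs, and our upper bound in Section 4.2 follows that approach.

**Succinct zero-sum games** have payoffs computed by an arbitrary circuit. Their exact value is EXP-complete [Feigenbaum et al., 1995]. Additive approximation is complete for promise-$\mathsf{S}_2^{\mathsf{P}}$, and has a zero-error algorithm with an NP oracle [Fortnow et al., 2008]. Russell and Sundaram [1998] showed that competing witnesses can decide $\mathsf{P}^{\mathsf{NP}}$, an idea we use. These hardness results let the payoff circuit compute freely on both strategies. An LGSG can only test whether two paths conflict.

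**Team games.** Zhang et al. [2023] prove $\mathsf{P}^{\mathsf{NP}}$-completeness of the correlated value of games between two teams, at exponentially fine precision. Our payoffs are more restricted, and our hardness holds at constant precision.

**Covering problems and proof checking.** Strong inapproximability is known for problems resembling one player's best response [Dinur and Safra, 2004; Halperin and Krauthgamer, 2003]. Our audit of the defender uses complementary sets as in Lund and Yannakakis [1994]. Our amplification follows the recursive idea of Halperin and Krauthgamer. Attaching many proofs of proximity to one codeword comes from Ben-Sasson et al. [2006]. Our audit of the attacker combines conditioning in the style of Feige and Kilian [2000] with the halving algorithm [Littlestone, 1988]. The task here is to bind both players to long strings and compare those strings, using only collisions.

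## 3 Layered Graph Security Games

An LGSG has vertex layers $\mathcal V^1,\dots,\mathcal V^L$, with a single source in $\mathcal V^1$. The attacker and defender have edge sets $\mathcal E_a$ and $\mathcal E_d$, and each edge leads from one layer to the next. Player $i\in\{a,d\}$ chooses a path $p_i$ in $\mathcal E_i$ from the source to the last layer. We write $n$ for the size of the game. Logarithms are to base two.

### 3.1 Player Utilities

Each vertex of the last layer has a rational target value $r^\odot$, normalized to $[0,1]$. A function $R:\mathcal E_d\times\mathcal E_a\to\{0,1\}$ specifies interdiction. The game is zero-sum, and the attacker's *binary utility* is

$$u(p_d,p_a)=r^\odot(p_a)\cdot\mathbf 1\big[R(e_d,e_a)=0\text{ for all }e_d\in p_d,\ e_a\in p_a\big].$$

A *collision game* is the special case $r^\odot\equiv1$ and $R(e_d,e_a)=\mathbf 1[e_d=e_a]$. Its *overlap* is the largest number of edges shared by a defender path and an attacker path.

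### 3.2 Approximate Nash Equilibrium

Mixed strategies $x_d,x_a$ are output as lists of paths with rational probabilities. We write $\operatorname{val}$ for the value of the game. The *equilibrium gap* is

$$\nabla(x_d,x_a)=\max_{p_a}u(x_d,p_a)-\min_{p_d}u(p_d,x_a).$$

A Nash equilibrium (NE) has gap zero, and every profile has gap at most one.

The classes $\mathsf{P}^{\mathsf{NP}}$ and $\mathsf{FP}^{\mathsf{NP}}$ contain the languages and functions computable in polynomial time with an NP oracle. Unless stated otherwise, our reductions are deterministic and run in polynomial time. For decision problems they are many-one. For search problems they make a single call and work with any valid answer.

## 4 Computing Approximate Equilibrium in LGSGs

Our main result shows that any constant improvement over the trivial gap is hard.

**Proposition 1.** *Fix $\epsilon\in(0,1/2)$. For collision games:*

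1. *Distinguishing $\operatorname{val}\le\epsilon$ from $\operatorname{val}\ge1-\epsilon$ is $\mathsf{P}^{\mathsf{NP}}$-hard.*
2. *Finding a profile with $\nabla<1-2\epsilon$ is $\mathsf{FP}^{\mathsf{NP}}$-hard.*
3. *Given that the defender can guarantee capture with probability $1-\epsilon$, finding a strategy that guarantees capture with probability greater than $\epsilon$ is $\mathsf{FP}^{\mathsf{NP}}$-hard.*

Proofs are in the appendix. By the first part, neither a very high nor a very low value has polynomial certificates in general, unless $\mathsf{NP}=\mathsf{coNP}$. Also, nonadaptive NP queries cannot separate the two cases unless they can decide all of $\mathsf{P}^{\mathsf{NP}}$.

The following consequence of Fortnow et al. [2008] shows that only zero-error randomization separates Proposition 1 from an upper bound.

**Proposition 2.** *In any LGSG with binary utilities, a profile with $\nabla\le\epsilon$ can be found by a zero-error algorithm with an NP oracle, in expected time polynomial in $n$ and $1/\epsilon$.*

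### 4.1 Simulating a Contest between Witnesses

A *contest* consists of disjoint sets $W_a,W_d\subseteq\{0,1\}^k$, given by circuits of total size $N\ge\max\{k,2\}$. Each player would like to name a lexicographically larger member of its own set than the opponent does. An LGSG *simulates* the contest at levels $v_-<v_+$ if two conditions hold.

- **(S1)** If some member of $W_d$ exceeds every member of $W_a$, then $\operatorname{val}\le v_-$.
- **(S2)** Each defender path $p_d$ yields a list $\Lambda(p_d)\subseteq W_d$, computable in time polynomial in that of the construction. Each $w\in W_a$ has a mixed strategy $x_a^w$ such that $u(p_d,x_a^w)\ge v_+$ whenever $w$ exceeds every member of $\Lambda(p_d)$.

**Proposition 3.** *Given a contest and $\epsilon\in(0,1/2)$, a collision game simulating it at levels $\epsilon$ and $1-\epsilon$ can be constructed in time $N^{O(\epsilon^{-1}\log^3(1/\epsilon))}$.*

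The players compare their strings by a short randomized protocol. The declared winner must then show that its messages came from a valid string, chosen independently of the protocol's randomness.

Binary utilities require a different audit for each player. An inconsistent attacker exposes itself to many different traps and is almost certainly caught. An inconsistent defender merely wastes effort: it sometimes meets the attacker twice and sometimes misses it. We turn this waste into almost certain escape by nesting the game inside itself $O(1/\epsilon)$ times.

### 4.2 LGSGs with Bounded Overlap

With overlap at most one, binary utility is a constant plus a linear utility. An NE can then be found in polynomial time [Černý et al., 2024, Proposition 3]. One further shared edge changes the complexity, and here the classification is exact.

**Proposition 4.** *There is a constant $\epsilon_0>0$ such that, for every fixed $q\ge2$ and $\epsilon\in[0,\epsilon_0]$, finding a profile with $\nabla\le\epsilon$ in collision games of overlap at most $q$ is $\mathsf{FP}^{\mathsf{NP}}$-complete.*

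### 4.3 The Limit of Amplification

The exponent in Proposition 3 is nearly linear in $1/\epsilon$. This lets $\epsilon$ shrink almost as fast as hardness beyond NP permits.

**Proposition 5.**

1. *Fix $\alpha\in(0,1)$ and let $\epsilon=(\log n)^{\alpha-1}$. For collision games, distinguishing $\operatorname{val}\le\epsilon$ from $\operatorname{val}\ge1-\epsilon$ is $\mathsf{P}^{\mathsf{NP}}$-hard under quasi-polynomial many-one reductions.*
2. *Let $\gamma=1+\lceil\log L\rceil$. For unit target values and arbitrary $R$, a nondeterministic algorithm running in time $n^{O(\gamma)}$ accepts when $\operatorname{val}\ge1-1/(8\gamma)$ and rejects when $\operatorname{val}\le1/2$.*

Thus the first part cannot hold with $\epsilon=o(1/\log n)$ unless coNP is contained in nondeterministic quasi-polynomial time.

### 4.4 Markovian Strategies on a Common Graph

A strategy is *Markovian* if the distribution of its next edge depends only on the current vertex. Černý et al. conjectured that collision games with $\mathcal E_a=\mathcal E_d$ always have a Markovian NE.

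**Proposition 6.** *There is a five-layer collision game with $\mathcal E_a=\mathcal E_d$ in which neither player has a Markovian equilibrium strategy.*

**Example 1.** Join the source to $A_1,\dots,A_4$, and join $B_1,\dots,B_4$ to a single target. Allow every pair $(i,j)\in\{1,\dots,4\}^2$ except $(1,1)$ and $(2,2)$. Route the four pairs in $\{1,3\}\times\{2,3\}$ from $A_i$ to $B_j$ through one common middle vertex. Give every other allowed pair its own middle vertex.

Paths correspond to allowed pairs, and two paths collide exactly when they agree in $i$ or in $j$. The appendix shows that each player has a unique equilibrium strategy, which correlates the edges entering and leaving the common vertex.

## 5 Conclusion

Binary-utility LGSGs are $\mathsf{P}^{\mathsf{NP}}$-hard to approximate at every nontrivial constant accuracy, even as collision games. For collision games whose overlap is bounded by a constant of at least two, equilibrium computation is $\mathsf{FP}^{\mathsf{NP}}$-complete. For unbounded overlap, we leave open whether the randomness in the upper bound can be removed. Our hardness results use different edge sets for the two players and do not settle the complexity when $\mathcal E_a=\mathcal E_d$.

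## A Proofs

### A.1 From Contests to Hardness

Given a circuit, let $W$ consist of its satisfying assignments together with the all-zero string, and let $w^*=\max W$. Krentel [1988] proved that computing $w^*$ is $\mathsf{FP}^{\mathsf{NP}}$-complete under single-call reductions, and that deciding its last bit is $\mathsf{P}^{\mathsf{NP}}$-complete.

**Lemma 1.** *Suppose a class of games simulates all contests at fixed levels $v_-<v_+$, by a polynomial-time construction. Then distinguishing $\operatorname{val}\le v_-$ from $\operatorname{val}\ge v_+$ in this class is $\mathsf{P}^{\mathsf{NP}}$-hard. Given $\operatorname{val}\le v_-$, it is $\mathsf{FP}^{\mathsf{NP}}$-hard to find $x_d$ with $\max_{p_a}u(x_d,p_a)<v_+$, and to find a profile with $\nabla<v_+-v_-$.*

*Proof.* First let $W_a$ and $W_d$ contain the members of $W$ ending in $1$ and $0$, respectively. By (S1) and (S2), the value is at most $v_-$ if $w^*$ ends in $0$, and at least $v_+$ otherwise.

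For the search problems, append a bit: let $W_a=\{w0:w\in W\}$ and $W_d=\{w1:w\in W\}$. Then $\operatorname{val}\le v_-$. Any $x_d$ as in the statement has a path $p_d$ in its support with $u(p_d,x_a^{w^*0})<v_+$. By (S2), $\Lambda(p_d)$ contains a string exceeding $w^*0$, which must be $w^*1$. Taking the largest string in the lists of the support therefore recovers $w^*$. Finally, every profile satisfies $\max_{p_a}u(x_d,p_a)\le\operatorname{val}+\nabla$. ∎

Proposition 1 follows from Lemma 1 and Proposition 3.

### A.2 Alarm Trees

We describe our games by rooted trees with five kinds of nodes.

- At an *attacker node* or a *defender node*, the owner selects one child.
- At a *fork*, play continues in every child.
- A *coin* has one child and draws an independent uniform value from a finite set. Neither player sees the value.
- An *alarm* is a leaf carrying a predicate of the coins above it.

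A player's *plan* selects a child at each of its nodes. An alarm is *reached* if all selections above it lead towards it. It *rings* if it is reached and its predicate holds. Let $X$ count the ringing alarms. The attacker escapes if $X=0$.

The *size* of a tree is its number of nodes times the largest number of joint coin outcomes along a root-to-leaf path. Predicates are given as tables.

**Lemma 2.** *An alarm tree can be converted, in time polynomial in its size, into a collision game with the following properties. Each path determines a plan, computable in polynomial time. Each plan $\pi$ determines a mixed strategy whose number of collisions with any opposing path $p$ is distributed as $X$ under $\pi$ and the plan of $p$. The overlap is at most the largest possible $X$.*

*Proof.* Number the alarms from left to right, and assign one round to each. For each player, build a two-terminal graph for every subtree, spanning the rounds of that subtree's alarms.

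- An alarm becomes one edge.
- A fork or an opponent's node becomes the series composition of its children.
- One of the player's own nodes becomes the parallel composition of its children. Each child is padded with idle edges for the rounds of its siblings.
- A coin with $b$ outcomes becomes $b$ parallel copies of its child, indexed by a *share* in $\mathbb Z_b$.

Both graphs have polynomial size. A path specifies selections and shares wherever the player's own selections lead. Complete them by default values elsewhere.

Each copy of an alarm determines its owner's shares for the coins above it. Say that two opposing edges *conflict* if they are copies of the same alarm and its predicate holds at the sums of their shares. The number of conflicts between two paths equals $X$ with these sums as coin values.

To implement a plan, a player follows its selections and draws independent uniform shares. The sums are then independent and uniform against every opposing path. This is a jointly controlled lottery [Aumann and Maschler, 1995].

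It remains to turn conflicts into shared edges. Number the conflicting pairs $1,\dots,K$. Replace every edge by a chain with vertices numbered $0,\dots,2K+2$. For the $j$th pair, identify vertex $2j$ of the two chains, and likewise vertex $2j+1$. Also identify the two sources.

Each player's graph has only been subdivided, so its paths are unchanged. Two opposing chains share exactly one edge if they conflict, and none otherwise. ∎

A player *fills a table* at a fork whose children, one per entry, are nodes where that player selects the entry's value. Each possible value leads to an alarm.

### A.3 Comparing and Auditing Witnesses

We use two standard tools. Distances below are relative Hamming distances.

**Codes** [Justesen, 1972]. For some constant $\beta>0$, there are codes $\operatorname{Enc}:\{0,1\}^k\to\{0,1\}^M$ with $M=O(k)$ and distance greater than $4\beta$, which can be encoded, and decoded from distance $2\beta$, in polynomial time. Let $\operatorname{Dec}(y)$ be the string whose codeword is within $2\beta$ of $y$, or $\bot$ if none exists.

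**Proofs of proximity** [Ben-Sasson et al., 2006; Dinur and Reingold, 2006]. For some rational constant $\delta\in(0,\beta]$, a circuit can be converted in polynomial time into a 3-CNF formula on its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. Every assignment violating less than a $\delta$ fraction of the clauses has its input part within $\beta$ of an accepted input.

The next lemma is Nisan's [1993] comparison protocol, which uses the noisy search of Feige et al. [1994], with an explicit small set of seeds.

**Lemma 3.** *Given $k$ and $\zeta\in(0,1/2)$, one can construct in time $(k/\zeta)^{O(1)}$ a set $S$ of seeds and, for each seed, a deterministic two-party protocol with $O(\log(k/\zeta))$ bits of communication. Its messages are computable within the same time bound. For any two distinct $k$-bit inputs, all but a $\zeta$ fraction of the seeds declare the holder of the larger input the winner.*

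*Proof.* Pad $k$ to a power of two. The parties test equality of two prefixes by exchanging four random parities, with error probability at most $1/16$.

They search for the first differing position by walking for $D$ steps on the tree of dyadic intervals, in which each singleton is extended by a chain of $D$ copies. At an interval, they test the prefixes ending just before it, at its midpoint, and at its end. If the tests place the first difference outside the interval, they move to the parent, or stay if at the root. Otherwise they move to the indicated child.

Each step moves towards the end of the correct chain with conditional probability at least $13/16$. By Azuma's inequality, some $D=O(\log(k/\zeta))$ leaves the walk on that chain with probability at least $1-\zeta/2$. The first party then announces its bit at the first position of the final interval, and is declared the winner if that bit is $1$.

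For fixed inputs, failure of the walk is computed by a decision tree that queries at most $12D$ parities of the random bits. The absolute values of its Fourier coefficients therefore sum to at most $2^{12D}$. Drawing the bits from a space of bias $\zeta2^{-12D-1}$ changes the failure probability by at most $\zeta/2$. Such a space can be constructed in time polynomial in the number of bits and the inverse bias [Naor and Naor, 1993]. ∎

Fix a contest and a seed $s$. A string $w$ *explains* a transcript $t$ for player $i$ if $w\in W_i$ and each message of $i$ in $t$ is the one prescribed on input $w$. If both players have explaining strings, then $t$ is the transcript of the protocol on those strings.

Let $\psi_{s,t,i}$ be the proximity formula for the circuit accepting the codewords of all strings that explain $t$ for $i$. All these formulas share the same $M$ input variables.

**The common skeleton.** Both constructions below begin with a coin $\theta\in S$ and a fork containing the protocol tree of every seed. The sender selects each message bit. Two plans thus determine a transcript $t(s)$ for every $s$. Unless stated otherwise, an alarm below seed $s$ can ring only if $\theta=s$.

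**The basic audit.** An audited player $i$ fills one *global table* $y_i\in\{0,1\}^M$, placed beside the protocol trees. Below a transcript $(s,t)$ it fills two local tables. The first is an assignment $\sigma$ for $\psi_{s,t,i}$. The second gives, for each clause, values for its three variable slots that satisfy the clause.

The audit selects two bits $b_1,b_2$, using the local tables at $(\theta,t(\theta))$.

- With probability $1/2$, they are $y_i(p)$ and $\sigma(p)$ for a uniform input position $p$.
- Otherwise, they are the value in a uniform slot of a uniform clause, and the value that $\sigma$ gives the same variable.

The type of audit, the position $p$, and a uniform bit $\rho$ are drawn at the root. The clause and slot are drawn below the transcript. The alarms at the two selected entries behave as follows.

| Audited player | First rings if | Second rings if | Number ringing if $b_1=b_2$ | Number ringing if $b_1\ne b_2$ |
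|---|---|---|---|---|
| Attacker | $b_1=\rho$ | $b_2=\rho$ | $0$ or $2$, equally likely | $1$ |
| Defender | $b_1=\rho$ | $b_2\ne\rho$ | $1$ | $0$ or $2$, equally likely |

A player is *honest with* $w\in W_i$ if it follows every protocol on input $w$ and uses $y_i=\operatorname{Enc}(w)$. At each transcript that $w$ explains, it fills the local tables from one satisfying extension of $\operatorname{Enc}(w)$. Its audited bits always agree. Put $\lambda=\delta/6$.

**Lemma 4.** *If $\operatorname{Dec}(y_i)$ does not explain $t(s)$ for $i$, then, given $\theta=s$, the audited bits differ with probability at least $\lambda$.*

*Proof.* If $\sigma$ violates at least a $\delta$ fraction of the clauses, the clause comparison finds a difference with probability at least $\delta/3$. Otherwise, the input part of $\sigma$ is within $\beta$ of the codeword of an explaining string. That codeword is more than $2\beta$ from $y_i$, so the input comparison finds a difference with probability at least $\beta\ge\delta$. Each comparison is used with probability $1/2$. ∎

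### A.4 Proof of Proposition 4

**Hardness.** Use the skeleton with $\zeta=1/4$, and give both players a global table and local tables at every transcript. Put $\kappa=\lambda/8$. A root coin chooses one of three modes. Each player is audited with probability $(1-\kappa)/2$. With probability $\kappa$ there is no audit, and a single alarm rings if $t(\theta)$ declares the defender. In every case $X\le2$.

Let $z_i(s)$ be the probability that the audited bits of $i$ differ, given $\theta=s$. The conditional escape probability is

$$\frac{1-\kappa}{4}+\frac{1-\kappa}{4}\big(z_d(s)-z_a(s)\big)+\kappa\,\mathbf 1[t(s)\text{ declares the attacker}].\tag{1}$$

Note that $(1-\kappa)\lambda/4\ge\kappa$.

For (S2), let $\Lambda=\{\operatorname{Dec}(y_d)\}\cap W_d$, and let the attacker be honest with a string $w$ exceeding every member of $\Lambda$. Then $z_a=0$. The last two terms of (1) sum to at least $\kappa$ if the attacker is declared. By Lemma 4, the same holds if $\operatorname{Dec}(y_d)$ does not explain $t(s)$. At every remaining seed, the protocol errs on the fixed pair $(w,\operatorname{Dec}(y_d))$. The escape probability is therefore at least $(1-\kappa)/4+3\kappa/4$.

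For (S1), let the defender be honest with a string exceeding all of $W_a$. Then $z_d=0$. The last two terms of (1) sum to at most zero unless the attacker is declared and $\operatorname{Dec}(y_a)$ explains $t(s)$. This again means that the protocol errs on a fixed pair. The escape probability is at most $(1-\kappa)/4+\kappa/4$.

Lemma 2 gives a simulation with overlap at most two, whose levels differ by $\kappa/2$. Lemma 1 proves hardness with $\epsilon_0=\kappa/4$.

**Membership.** If the overlap is at most $q$, inclusion–exclusion gives

$$u(p_d,p_a)=\sum_{F\subseteq\mathcal E_a\cap\mathcal E_d,\ |F|\le q}(-1)^{|F|}\,\mathbf 1[F\subseteq p_d]\,\mathbf 1[F\subseteq p_a].$$

Represent a path of player $i$ by the vector of indicators $\mathbf 1[F\subseteq p_i]$, over all $F\subseteq\mathcal E_i$ with $|F|\le q$. Let $P_i$ be the convex hull of these vectors. It is a $0/1$ polytope of dimension $n^{O(q)}$, and $u$ is bilinear on $P_d\times P_a$. An NP oracle permits linear optimization over either polytope.

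For rational polytopes whose vertices or facets have polynomial encoding length, optimization and separation are polynomial-time equivalent. Either also permits decomposing a point into vertices [Grötschel et al., 1988]. We can therefore separate over

$$\{(f,v): f\in P_d,\ v\le1,\ u(f,f')\le v\text{ for all }f'\in P_a\},$$

minimize $v$, and decompose the resulting $f$ into paths. This gives an exact equilibrium strategy for the defender. The attacker is treated symmetrically. ∎

### A.5 Proof of Proposition 3

We first build a tree in which a defender with the larger string wins almost surely, while an attacker with the larger string gains a small advantage. Put $\mu=\lambda/4$.

**Lemma 5.** *For $\tau\in(0,1/2)$, one can construct, in time $N^{O(\log^3(1/\tau))}$, an alarm tree $B$ whose size obeys the same bound. It has a global defender table $y_d$ and satisfies the following.*

1. *Suppose the attacker is honest with a string exceeding every member of $\{\operatorname{Dec}(y_d)\}\cap W_d$. Then, for every $c\in[0,1]$,*
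$$\mathbb E\big[1-(1-c)^X\big]\le c-\mu c^2+\tau.$$
2. *Suppose the defender is honest with a string exceeding every member of $W_a$. Then $\Pr[X=0]\le\tau$ against every attacker plan.*

*Proof.* Set

$$\eta=\frac\delta{22},\qquad J=\Big\lceil\frac2\eta\ln\frac2\tau\Big\rceil,\qquad h=\Big\lceil\log\frac{2J}\tau\Big\rceil,$$

$$g=\Big\lceil\frac{h+1}\eta\Big\rceil,\qquad m=g+\Big\lceil\frac{4g}{\eta^2}\Big\rceil,\qquad \zeta=\tau2^{-g-1}.$$

The integers $J,h,g,m$ are all $O(\log(1/\tau))$.

**Construction.** Use the skeleton. The defender undergoes the basic audit, with local tables only at transcripts that declare it the winner. The alarms in its global table operate whoever is declared.

At a transcript $(s,t)$ declaring the attacker, a *question* consists of a clause of $\psi_{s,t,a}$ and an input position. It has four slots, each naming a variable, with the input position last. An *answer* gives a bit to each slot so that the first three satisfy the clause. The attacker fills a table with one entry for every $m$-tuple of questions, containing $m$ answers. An attacker honest with $w$ takes all answers in this table from one satisfying extension of $\operatorname{Enc}(w)$.

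A *probe* consists of a uniform $g$-element set $I\subseteq[m]$ and variables $(v_l)_{l\in I}$. A table entry *contributes* every string in $\{0,1\}^I$ that can be read from it by choosing, for each $l\in I$, a slot of its $l$th question that names $v_l$. There are two kinds of probes.

- A *local probe* belongs to one transcript. Its variables are drawn independently, each from a uniform slot of a uniform question. Its *list* contains the strings contributed by that transcript's table.
- A *global probe* has independent uniform input positions as its variables. Its list contains the strings contributed by the reached attacker tables of *all* seeds.

Draw $J$ independent global probes at the root, and $J$ independent local probes above each attacker table. Give each probe an independent uniform affine map $\mathbb F_2^g\to\mathbb F_2^h$. An entry's alarm rings if it contributes to some probe a string that the probe's map sends to zero. Local probes operate only when $\theta=s$. Global probes operate for all $s$.

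A list with at most one string causes ringing with probability at most $2^{-h}$. A list with more than $2^{h+1}$ strings does so with probability at least $1/2$, by pairwise independence and Chebyshev's inequality.

The tree has $(N/\zeta)^{O(m)}$ nodes. Along any root-to-leaf path, its coins have $(N/\zeta)^{O(Jg)}2^{O(Jgh)}$ joint outcomes. This gives the size and time bounds.

**Part 1.** For an honest attacker, every list has at most one string. Some probe therefore causes ringing with probability at most $2J2^{-h}\le\tau$.

Let $X'\in\{0,1,2\}$ count the ringing alarms of the defender's audit, and let $P_j=\Pr[X'=j]$. Condition on $\theta=s$. If the attacker is declared, then $X'\le1$, and $X'=0$ with probability at least $1/2$. If the defender is declared, the values $0$ and $2$ are equally likely. By Lemma 4, each then has probability at least $\lambda/2$, unless $\operatorname{Dec}(y_d)$ explains $t(s)$. That exception means that the protocol errs on a fixed pair of strings. Hence

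$$P_2\le P_0,\qquad P_0\ge(1-\zeta)\lambda/2\ge\mu.$$

It follows that

$$\mathbb E\big[1-(1-c)^{X'}\big]=c-cP_0+(c-c^2)P_2\le c-c^2P_0\le c-\mu c^2.$$

Since $\Pr[X\ne X']\le\tau$, Part 1 follows.

**Part 2.** Let the defender be honest with $w^*$, and fix an attacker plan. All transcripts $t(s)$ are now fixed, as is the list of every possible probe.

Call a probe distribution *crowded* if its list has more than $2^{h+1}$ strings with probability at least $\eta$. With probability at least $1-(1-\eta/2)^J\ge1-\tau/2$, one of $J$ probes from a crowded distribution causes ringing. We may therefore assume that the global distribution is not crowded.

If $t(\theta)$ declares the defender, an audit alarm rings. Let $S'$ contain the seeds that declare the attacker and whose local distribution is not crowded. Then

$$\Pr[X=0]\le\tau/2+|S'|/|S|.$$

It suffices to show $|S'|/|S|\le\tau/2$, and we may assume $S'\neq\emptyset$.

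*Predicting from a list.* Given a list in $\{0,1\}^I$, predict coordinate $j$ of a string by majority vote among the list members that match its earlier coordinates. Break ties, including empty votes, towards zero. For a string in the list, each mistake at least halves the number of matching members. A list of at most $2^{h+1}$ strings thus gives at most $h+1$ mistakes on each of its members.

*Extracting two assignments.* Draw $s$ uniformly from $S'$. Draw independent uniform questions $Q_1,\dots,Q_m$ for $\psi_{s,t(s),a}$, and let $a_1,\dots,a_m$ be the answers in that table entry. Independently draw uniform slots $e_1,\dots,e_m$, a uniform $g$-set $I$, and a uniform $j\in I$. Put $I'=I\setminus\{j\}$ and

$$Z=\big(s,I,j,(Q_l,e_l,a_l)_{l\in I'}\big).$$

For a variable $v$, consider the local probe with $v$ at index $j$ and, at each $l\in I'$, the variable in slot $e_l$ of $Q_l$. Let $\sigma_Z(v)$ be the prediction at $j$ from its list, using $a_l[e_l]$ as the earlier coordinates.

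For an input position $p$, consider the global probe with $p$ at index $j$ and the position of $Q_l$ at each $l\in I'$. Let $y_Z(p)$ be the prediction at $j$ from its list, using $a_l[4]$ as the earlier coordinates.

If $v$ is the variable in slot $e_j$ of $Q_j$, the local probe has its prescribed distribution, and its list contains $(a_l[e_l])_{l\in I}$. Given this probe and this string, $j$ is uniform in $I$. Hence

$$\Pr\big[\sigma_Z(v)\ne a_j[e_j]\big]\le\eta+(h+1)/g\le2\eta.$$

The slot $e_j$ is independent of $(Z,Q_j,a_j)$. So $\sigma_Z$ disagrees with $a_j$ in some slot with probability at most $8\eta$. By the same prediction bound for global probes, $y_Z$ disagrees with $a_j$ in the fourth slot with probability at most $2\eta$.

Say that $Z$ *passes* a question if $\sigma_Z$ satisfies its clause and agrees with $y_Z$ at its position. We have shown that $Z$ fails $Q_j$ with probability at most $10\eta$.

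*Replacing $Q_j$ by a fresh question.* Condition on $s$, $I'$ and $(Q_l,e_l)_{l\in I'}$. The other $m-g+1$ questions are independent and uniform, and $j$ is an independent uniform index among them. The answers $(a_l)_{l\in I'}$ occupy fewer than $4g$ bits. By independence, their mutual informations with these questions sum to at most $4g$. The average is at most $\eta^2$.

By Pinsker's inequality and concavity, $(Z,Q_j)$ is within total variation distance $\eta$ of $(Z,Q^*)$, where $Q^*$ is a fresh uniform question for the same formula. Thus $Z$ fails $Q^*$ with probability at most $11\eta=\delta/2$.

By Markov's inequality, with probability at least $1/2$, $Z$ fails less than a $\delta$ fraction of all questions. For such a $Z$, the input part of $\sigma_Z$ is within $\beta$ of the codeword of a string explaining $t(s)$ for the attacker. It is also within $\delta\le\beta$ of $y_Z$. Therefore $\operatorname{Dec}(y_Z)$ explains $t(s)$. This transcript declares the attacker although $w^*$ is larger, so

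$$\Pr\big[\operatorname{Dec}(y_Z)\in W_a\text{ and seed }s\text{ errs on }(\operatorname{Dec}(y_Z),w^*)\big]\ge\tfrac12.\tag{2}$$

*Counting seeds.* Condition now only on $I$, $j$, and the input positions of the questions indexed by $I'$. These data are independent of $s$. Global lists do not depend on the sampled seed, so $y_Z$ is determined by at most $g-1$ further bits. It belongs to a fixed set of at most $2^{g-1}$ strings. By Lemma 3, each accounts for at most $\zeta|S|$ seeds in (2). Consequently,

$$\frac12\le\frac{2^{g-1}\zeta|S|}{|S'|},$$

which gives $|S'|/|S|\le2^g\zeta=\tau/2$. ∎

**Amplification.** Take $B$ from Lemma 5 with $\tau=\mu\epsilon^2/4$. Let $B_0$ be a single alarm that always rings. Obtain $B_{\ell+1}$ by replacing each alarm of $B$ with a fresh copy of $B_\ell$, and conjoining the replaced alarm's predicate to every predicate in that copy. Honest players use the same string in every copy of $B$. Given a defender plan, let $\Lambda$ contain all members of $W_d$ decoded from its global tables in these copies.

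Suppose the attacker is honest with a string exceeding every member of $\Lambda$. Define

$$c_0=1,\qquad c_{\ell+1}=f(c_\ell),\qquad f(c)=c-\mu c^2+\tau.$$

The map $f$ is increasing and sends $[0,1]$ into itself. We claim that the capture probability in $B_\ell$ is at most $c_\ell$. Indeed, given the outer coins of $B_{\ell+1}$, exactly $X$ inner copies are active. Their coins are independent, and by induction each captures with probability at most $c_\ell$. Part 1 of Lemma 5 then gives the bound $f(c_\ell)$.

For $c\ge\epsilon$ we have $f(c)\le c-\mu c^2/2$, and hence $1/f(c)\ge1/c+\mu/2$. For $c\le\epsilon$ we have $f(c)\le f(\epsilon)\le\epsilon$. Thus $c_\ell\le\epsilon$ for $\ell=\lceil2/(\mu\epsilon)\rceil$.

Suppose instead that the defender is honest with a string exceeding all of $W_a$. By Part 2, some inner copy is active with probability at least $1-\tau$. Induction bounds the escape probability in $B_\ell$ by $\ell\tau$, which is at most $\epsilon$ for the same $\ell$.

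The size of $B_\ell$ is at most $\operatorname{size}(B)^\ell=N^{O(\epsilon^{-1}\log^3(1/\epsilon))}$. Lemma 2 converts it into a collision game satisfying (S1) and (S2). This proves Proposition 3, and with Lemma 1 it proves Proposition 1. ∎

### A.6 Proof of Proposition 2

Fortnow et al. [2008] consider zero-sum games whose $0/1$ payoffs are computed by a given circuit. They find $\epsilon$-optimal strategies for both players with zero error and an NP oracle, in expected time polynomial in the circuit size and $1/\epsilon$. An LGSG with unit target values is such a game, once invalid path encodings are mapped to a default path.

For rational target values with common denominator $b$, let each player also choose a share in $\mathbb Z_b$. Pay an uncaught attacker one if the sum, read in $\{0,\dots,b-1\}$, is less than $b\,r^\odot(p_a)$. Either player can make the sum uniform. So the value is unchanged, and discarding the shares from a strategy does not worsen its guarantee. Apply the algorithm with accuracy $\epsilon/2$. ∎

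### A.7 Proof of Proposition 5

For Part 1, apply Proposition 3 with parameter $\lceil\log N\rceil^{-C}$ to the first contest in Lemma 1. For large $N$, the game satisfies $\log n\le(\log N)^{C+2}$. Choose the constant $C$ so that $(C+2)(1-\alpha)\le C$. The parameter is then at most $(\log n)^{\alpha-1}$.

For Part 2, the capture probability against a fixed attacker mixture is a monotone submodular function $f$ of the defender's edge set. The recursive greedy algorithm of Chekuri and Pál [2005] finds a path within a factor $\gamma$ of the best in time $n^{O(\gamma)}$. We recall the argument for layered graphs.

Write $f_F(P)=f(F\cup P)-f(F)$. Given $F$ and two vertices $j\ge2$ layers apart, try every vertex in the middle layer. Recursively find a first half $P_1$ relative to $F$, then a second half $P_2$ relative to $F\cup P_1$, and keep the best concatenation. At the middle vertex of an optimal path $P^*=P_1^*\cup P_2^*$, induction and submodularity give, for $P=P_1\cup P_2$,

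$$\lceil\log j\rceil f_F(P)\ge f_F(P_1^*)+f_{F\cup P_1}(P_2^*)\ge f_{F\cup P}(P^*)\ge f_F(P^*)-f_F(P).$$

This proves the ratio $1+\lceil\log j\rceil$. Run the algorithm from the source to every target.

Now suppose $\operatorname{val}\ge1-1/(8\gamma)$. Sample $O(\gamma^2L\log n)$ paths from an optimal attacker strategy, as in Lipton and Young [1994]. By Hoeffding's inequality and a union bound, the uniform mixture on some such sample is captured with probability at most $1/(4\gamma)$ by each of the at most $n^L$ defender paths.

The algorithm guesses a sample of this size. It accepts if the recursive greedy path captures the mixture with probability at most $1/(4\gamma)$. Acceptance implies that no defender path captures with probability above $1/4$, so $\operatorname{val}\ge3/4$. ∎

### A.8 Proof of Proposition 6

In Example 1, consider the distribution on pairs

$$x^*=\frac1{26}\begin{pmatrix}0&3&2&2\\3&0&2&2\\2&2&1&1\\2&2&1&1\end{pmatrix}.$$

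An allowed pair collides with $x^*$ with probability equal to its row sum plus its column sum minus its own entry. This is $11/26$ for all fourteen allowed pairs. Hence $x^*$ is optimal for both players, and it has full support.

By complementary slackness, any optimal strategy $x$ of either player also collides with every allowed pair with probability $11/26$. Measure probabilities in units of $1/26$, and let $a_i$ and $b_j$ be the row and column sums of $x$. Then $x_{ij}=a_i+b_j-11$ on allowed pairs.

Summing over row $i\in\{3,4\}$ gives $a_i=4a_i+26-44$, so $a_i=6$. Likewise $b_3=b_4=6$. For $i\in\{1,2\}$, summing over row $i$ gives $2a_i-b_i=7$, and summing over column $i$ gives $2b_i-a_i=7$. Thus $a_i=b_i=7$, and $x=x^*$.

Under a Markovian strategy, the edges entering and leaving the common middle vertex are conditionally independent. This forces $x_{12}x_{33}=x_{13}x_{32}$. The unique optimal strategy violates this identity, since $3\cdot1\ne2\cdot2$. ∎
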